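\documentclass[reqno,12pt]{amsart}
\usepackage{enumerate,amsmath,amssymb,amsthm,hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\pp}{\mathbb{P}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Converse Berry-Esseen theorems for diversity indices]
{Necessary and sufficient conditions for Berry-Esseen bounds and asymptotic normality of diversity index estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine which diversity indices $\sum_i g(p_i)$ on a countable alphabet admit normal approximation when nothing is assumed about the tail of the distribution. Here $g$ is any continuously differentiable function that vanishes at zero and is not linear near zero. For $0<\gamma<1/2$, some estimator satisfies a uniform Berry-Esseen bound of order $n^{-\gamma}$ if and only if the second differences of $g$ satisfy two explicit inequalities. Some estimator is asymptotically normal at rate $\sqrt n$ under every fixed distribution if and only if $|g(x+h)-2g(x)+g(x-h)|=O(h\sqrt{x\ln(1/x)})$ near zero. For triangular arrays, $O$ is replaced by $o$. As a consequence, over indices with a $\beta$-H\"older derivative, $1/2<\beta<1$, the best Berry-Esseen rate among all estimators is $n^{1/2-\beta}(\ln n)^{-\beta}$, and the plug-in estimator does not attain it.
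\end{abstract}

\maketitle

\section{Introduction}

Many measures of the diversity of a population have the form $\theta=\sum_i g(p_i)$, where $p_i$ is the proportion of the $i$th species \cite{PT}. Simpson's index and the power sums behind R\'enyi's entropy are examples. The number of species is usually unknown, and a sample cannot confirm an assumption about how fast the small proportions decay. One would therefore like a normal approximation that holds for all distributions on a countable alphabet. For Shannon's entropy this is impossible, since Antos and Kontoyiannis \cite{AK} showed that no estimator has a universal rate of convergence. This raises two questions. For which indices is it possible, and how accurate can the approximation be?

The known answers are sufficient conditions. Grabchak and Zhang \cite{GZ} proved that the plug-in estimator is asymptotically normal if $g'$ is $\beta$-H\"older continuous, with no tail condition when $\beta>1/2$. In that range, Yu and Miao \cite{YM} obtained a Berry-Esseen bound of order $n^{-(2\beta-1)/4}$ when the asymptotic variance is bounded away from zero. Chang and Kuchibhotla \cite{CK} gave Berry-Esseen bounds for debiased estimators of smooth functionals on Banach spaces. Lower bounds over all estimators have mostly concerned the risk. Minimax rates were found for entropy and power sums in \cite{J15,J17,WY}, and by Fukuchi and Sakuma \cite{FS} when a higher derivative of $g$ behaves like a power. For general $g$, see the upper bounds in \cite{HO} and the duality results in \cite{VV,PW}. The risk does not determine the accuracy of the normal approximation: the minimax mean squared error of $\sum_i p_i^\mu$ is of order $1/n$ for every $\mu\ge3/2$.

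In this paper we give conditions on $g$ that are both necessary and sufficient, with no restriction on the estimator. To our knowledge, no such converse was known. Section 2 characterizes the indices that admit a given Berry-Esseen rate. Section 3 characterizes those that admit a central limit theorem, for triangular arrays and for fixed distributions, and describes the estimators. Section 4 contains the proofs.

Several ideas come from earlier work. Unbiased estimation of an approximating function, paired with a lower bound from two mixtures, goes back to \cite{LNS,CL} and was brought to discrete distributions in \cite{J15,WY}. We also use the inverse argument of Berens and Lorentz \cite{BL}, van Zwet's treatment of characteristic functions \cite{vZ}, and the Neyman-Pearson approach to efficiency of Bahadur \cite{Ba} and Pfanzagl \cite{Pf}.

\section{Diversity indices}

Let $\bP=\{p_i,i\ge1\}$ be a distribution on the alphabet $\{a_i,i\ge1\}$, with zero probabilities allowed. Let $X_1,\dots,X_n$ be independent with law $\bP$, let $N_i$ count the occurrences of $a_i$, and put $\hat p_i=N_i/n$. Throughout the paper we assume that
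\begin{equation}\label{G}
g\in C^1[0,1],\qquad g(0)=0,\qquad g\text{ is not linear on any interval }[0,c].
\end{equation}
The index and its asymptotic variance are
$$
\theta(\bP)=\sum_i g(p_i),\qquad
\sigma^2(\bP)=\sum_i p_i\,g'(p_i)^2-\Big(\sum_i p_i\,g'(p_i)\Big)^2 .
$$

\begin{defn}
Let $\Phi$ be the standard normal distribution function. For an estimator $T=T(X_1,\dots,X_n)$ and $s>0$, put
\begin{gather*}
\rho_n(T,\bP)=\sup_x\left|\pp\left(\frac{\sqrt n\,(T-\theta(\bP))}{\sigma(\bP)}\le x\right)-\Phi(x)\right|,\\
D_n(s)=\inf_T\ \sup_{\bP:\ \sigma(\bP)\ge s}\rho_n(T,\bP).
\end{gather*}
The infimum is over all estimators, and an empty supremum is zero.
\end{defn}

Thus $D_n(s)$ is the best Berry-Esseen bound valid for all triangular arrays with $\sigma(\bP_n)\ge s$. We write
$$
\Delta_h^2g(x)=g(x+h)-2g(x)+g(x-h),\qquad \Lambda(x)=1+\max\{0,\ln(1/x)\}.
$$

\begin{thm}\label{thmBE}
Let $0<\gamma<1/2$, $\kappa\in\rr$ and $\psi(t)=t^{1+2\gamma}\Lambda(t)^\kappa$. The following statements are equivalent.
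\begin{enumerate}[$(1)$]
\item For every $s>0$, we have $D_n(s)=O(n^{-\gamma}(\ln n)^\kappa)$.
\item For every $b<1$ there is a constant $C$ such that, whenever $0<h\le x$ and $x+h\le b$,
\begin{align}
|\Delta_h^2g(x)|&\le Cx\,\psi(h/x),\label{A}\\
|\Delta_h^2g(x)|&\le Cx\,\psi\big(h\sqrt{\Lambda(h)/x}\big).\label{B}
\end{align}
\end{enumerate}
\end{thm}

\begin{rem}
For $\kappa=0$, the rate $n^{-\gamma}$ is attainable exactly when, on every $[0,b]$,
$$
|\Delta_h^2g(x)|\le Cx\left(\frac{h^2}{x}\min\Big\{\frac1x,\ \ln\frac1h\Big\}\right)^{\gamma+1/2}.
$$
The two inequalities have different causes. Inequality \eqref{A} limits the curvature of $\theta$ in the least favourable direction. Inequality \eqref{B} limits the part of the bias that no estimator can remove. No condition at $x=1$ arises, because $\sigma(\bP)\ge s$ keeps $\max_i p_i$ away from $1$.
\end{rem}

\begin{cor}\label{cor}
If $g'$ is $\beta$-H\"older continuous with $1/2<\beta<1$, then for every $s>0$,
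$$
D_n(s)=O\big(n^{1/2-\beta}(\ln n)^{-\beta}\big).
$$
For $g(x)=x^{1+\beta}$, this statement becomes false if either exponent is decreased.
\end{cor}

\begin{rem}
This rate is the square of the rate obtained for the plug-in estimator in \cite[Theorem 2.1]{YM}, times $(\ln n)^{-\beta}$. Unlike \cite{YM}, we do not track the dependence on $s$. The endpoint $\gamma=1/2$ is not covered by Theorem \ref{thmBE}.
\end{rem}

\begin{exa}\label{explug}
Let $g(x)=x^\mu$ with $3/2\le\mu<2$, and let $\hat\theta_n=\sum_i g(\hat p_i)$ be the plug-in estimator. Define $\bP_n$ by taking $p_1=1/2$ and dividing the remaining mass so finely that it contributes at most $1/n$ to $\theta$. We always have $\hat\theta_n\ge\hat p_1^{\,\mu}+(1-\hat p_1)n^{1-\mu}$. For large $n$, the event $\hat\theta_n\le\theta$ therefore forces $\hat p_1\le1/2-cn^{1-\mu}$. The classical Berry-Esseen theorem gives
$$
\rho_n(\hat\theta_n,\bP_n)\ge c'n^{3/2-\mu}.
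$$
So the plug-in estimator misses the rate of Corollary \ref{cor}, and for $\mu=3/2$ its error does not tend to zero.
\end{exa}

\begin{exa}
Let $g(x)=x^2+|x-1/2|^{1+\beta}-2^{-1-\beta}$ with $0<\beta<1$, and take $\gamma=\beta/2$. Both inequalities hold with $\kappa=0$, while \eqref{A} fails at $x=1/2$ for every $\kappa<0$. An interior singularity thus gives the rate $n^{-\beta/2}$, and no estimator gains a power of $\ln n$.
\end{exa}

\section{Asymptotic normality and the bias-corrected estimators}

If only a limit theorem is required, the criterion involves a different logarithm and depends only on the behaviour of $g$ near zero. For $0<x\le1/2$, put
$$
\Omega(x)=\sup_{0<h\le x}\frac{|\Delta_h^2g(x)|}{h\sqrt{x\ln(1/x)}}.
$$
We first treat triangular arrays and then fixed distributions.

\begin{thm}\label{thmArr}
We have $D_n(s)\to0$ for every $s>0$ if and only if $\Omega(x)\to0$ as $x\to0$. In that case the estimator $T_n^\circ$ of \eqref{T2} satisfies $\rho_n(T_n^\circ,\bP_n)\to0$ whenever $\liminf_n\sigma(\bP_n)>0$.
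\end{thm}

\begin{thm}\label{thmFix}
The following statements are equivalent.
\begin{enumerate}[$(1)$]
\item There are estimators $T_n$ such that $\sqrt n(T_n-\theta(\bP))$ is bounded in probability under every fixed $\bP$.
\item There are estimators $T_n$ such that $\sqrt n(T_n-\theta(\bP))$ converges in law to $N(0,\sigma^2(\bP))$ under every fixed $\bP$.
\item $\limsup_{x\to0}\Omega(x)<\infty$.
\end{enumerate}
When they hold, one can take $T_n=T_n^\circ$.
\end{thm}

We now define the estimators. Let $K$ be the function whose Fourier transform is a fixed smooth, even, nonnegative function equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Then $K$ is even and entire, $K(0)>0$, and for every $N$,
\begin{equation}\label{K}
|K(\zeta)|+|K''(\zeta)|\le C_N(1+|\zeta|)^{-N}e^{2|\im\zeta|}.
\end{equation}
Convolution with $K_\tau(v)=\tau^{-1}K(v/\tau)$ fixes every polynomial. For a continuous function $F$ of polynomial growth on $[0,\infty)$, put $\tilde F(v)=F(v^2)$ and
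\begin{equation}\label{L}
L_\tau F(\zeta^2)=K_\tau*\tilde F(\zeta)+\big[F(0)-K_\tau*\tilde F(0)\big]\frac{K(\zeta/\tau)}{K(0)}.
\end{equation}
The right side is even and entire in $\zeta$, so $L_\tau F$ is entire. The operator $L_\tau$ fixes affine functions, and $L_\tau F(0)=F(0)$.

Let $d=\lfloor n^{2/3}\rfloor$, and write $\bar q$ for the Taylor polynomial of degree $d$ at zero of an entire function $q$. For a polynomial $q(x)=\sum_{r=1}^dc_rx^r$, an unbiased estimator of $\sum_iq(p_i)$ is
$$
U_n(q)=\sum_i\sum_{r=1}^dc_r\frac{(N_i)_r}{(n)_r},\qquad (m)_r=m(m-1)\cdots(m-r+1).
$$

For Theorem \ref{thmBE}, let $B=2\|g'\|_\infty/s$ and $b=\max\{1/2,1-B^{-2}\}$. Since $\sigma^2(\bP)\le4\|g'\|_\infty^2(1-\max_ip_i)$, the condition $\sigma(\bP)\ge s$ implies $\max_ip_i\le b$. Put $f=g\chi$, where $\chi$ is smooth, equals $1$ on $[0,b]$ and has compact support in $[0,1)$. With a small constant $\eta>0$ and a standard normal variable $G$, define
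\begin{equation}\label{T1}
\begin{gathered}
\tau=(\eta\,n\ln n)^{-1/2},\qquad q_0=L_\tau f,\qquad V=\exp\Big(\frac{4BG}{\sqrt n}-\frac{8B^2}{n}\Big),\\
q_*(z)=\ee\,\bar q_0(zV),\qquad T_n^*=U_n(q_*).
\end{gathered}
\end{equation}

For Theorems \ref{thmArr} and \ref{thmFix}, let $f$ be any compactly supported $C^1$ extension of $g$ to $[0,\infty)$. Here the bandwidth has to vary with $x$. With a large absolute constant $B_0$, put $\tau_j=2^{-j}n^{-1/2}$ and $m_j=\exp(B_04^j)$. For large $n$, let $J$ be the largest integer with $m_J\le\sqrt n$. Put $\chi_0=1$, $\chi_j(z)=e^{-m_jz}$ for $1\le j\le J$, $\chi_{J+1}=0$, and
\begin{equation}\label{T2}
q_\circ=\sum_{j=0}^J(\chi_j-\chi_{j+1})L_{\tau_j}f,\qquad T_n^\circ=U_n(\bar q_\circ).
\end{equation}
The constants are chosen for the proofs and have not been tuned for practical use.

\begin{exa}
If $g'$ is $1/2$-H\"older continuous, then $\Omega(x)\to0$. So $T_n^\circ$ does not need the tail condition imposed at $\beta=1/2$ in \cite{GZ,YM}. By Example \ref{explug}, the plug-in estimator does need some condition.
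\end{exa}

\begin{exa}
For $g(x)=x^{3/2}\Lambda(x)^a$, we have $\Omega(x)\asymp\Lambda(x)^{a-1/2}$ as $x\to0$. A central limit theorem for all fixed distributions is possible exactly when $a\le1/2$. One for all nondegenerate triangular arrays is possible exactly when $a<1/2$.
\end{exa}

\begin{exa}
Let $g'(x)=x^a\sin(x^{-c})$ with $a,c>0$. Then $\sup_h|\Delta_h^2g(x)|/h=O(x^a)$, and this order is attained at the zeros of the sine, with $h\asymp x^{1+c}$. Both central limit theorems are therefore possible exactly when $a\ge1/2$. Since $g(x)=O(x^{1+a+c})$, the order to which $g$ vanishes at zero does not decide the question.
\end{exa}

\section{Proofs of main results}

Subtracting a linear function from $g$ shifts $\theta$ by a constant and changes neither $\sigma$ nor $\Delta^2_hg$. In the proofs of necessity we therefore assume $g'(0)=0$. We say that some mass is \emph{dust} if it is divided equally among $N$ new letters, where $N=N(n)$ is so large that $|g'|\le n^{-2}$ on $[0,2/N]$. Dust contributes at most $n^{-2}$ to $|\theta|$.

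Throughout, $n$ is sufficiently large, and $c,C$ are positive constants that do not depend on $n$, $x$, $\tau$ or $\bP$. We write $x\vee y=\max\{x,y\}$. Complex square roots have nonnegative real part, so that
\begin{equation}\label{sqrt}
|\sqrt z-\sqrt x|\le\min\big\{|z-x|/\sqrt x,\ |z-x|^{1/2}\big\}.
\end{equation}
Given $x$ and $\tau$, we write $\langle v\rangle=1+|v-\sqrt x|/\tau$.

In the lemmas, $f$ is a compactly supported $C^1$ function on $[0,\infty)$ with $f(0)=0$. Its tangent line at $x$ is $A_x$, and its chord over $[a,b]$ is the affine function $f_{a,b}$. The symbol $\ell$ stands for either $\Lambda$ or the constant $1$. In both cases $\ell$ is nonincreasing, and
$$
\ell(x/m^2)\le\ell(x)+2\ln m\le m^2\ell(x)\qquad(m\ge1).
$$
We use three moduli of smoothness:
\begin{align*}
\omega_1(t)&=\sup\{|\Delta_h^2f(x)|/x:\ 0<h\le x,\ h^2\ell(x)\le t^2x\},\\
\omega_2(t)&=\sup\{|f(x)-f_{a,b}(x)|/x:\ 0\le a<x<b,\ (\sqrt b-\sqrt a)^2\ell(b)\le t^2\},\\
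\omega_3(t)&=\sup\{|f(x)-L_\tau f(x)|/x:\ x,\tau>0,\ \tau^2\ell(x\vee\tau^2)\le t^2\}.
\end{align*}
The first two are at most $2\|f'\|_\infty$. Fix $\alpha\in(1,2)$. For a bounded nondecreasing $\omega$, put $\omega^*(t)=\sup_{u\ge t}(t/u)^\alpha\omega(u)$. This is the least majorant of $\omega$ for which $\omega^*(t)/t^\alpha$ is nonincreasing. It is bounded and nondecreasing. If $\omega(t)$ is $O(t)$ or $o(t)$ as $t\to0$, then so is $\omega^*(t)$.

\begin{lem}\label{lemK}
Let $x\ge0$ and $\tau>0$. If $F$ is continuous and $|F(v^2)|\le M\langle v\rangle^6$ for $v\ge0$, then for all $\lambda\ge1$ and complex $z$,
$$
|L_{\tau/\lambda}F(z)|\le CM\exp\big(3\lambda|\sqrt z-\sqrt x|/\tau\big),
$$
where $C$ is absolute.
\end{lem}

\begin{proof}
The hypothesis persists when $\tau$ decreases, so we may take $\lambda=1$. It also holds for $v<0$. Let $\zeta=\sqrt z$ and $a=|\zeta-\sqrt x|/\tau$. From $\langle v\rangle\le(1+a)(1+|\zeta-v|/\tau)$ and \eqref{K} with $N=8$,
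$$
|K_\tau*\tilde F(\zeta)|\le CM(1+a)^6e^{2|\im\zeta|/\tau}.
$$
The same estimate at the origin bounds the bracket in \eqref{L} by $CM\langle0\rangle^6\le CM(1+a)^6(1+|\zeta|/\tau)^6$. Now use \eqref{K} with $N=6$, and $|\im\zeta|\le a\tau$.
\end{proof}

\begin{lem}\label{lemA}
Let $x,\tau>0$, $y=x\vee\tau^2$ and $\epsilon=\omega_2^*(\tau\sqrt{\ell(y)})$. Put $x_j=j^2\tau^2$, and let $A$ be the chord of $f$ over the interval $(x_k,x_{k+1}]$ containing $x$. Then, with absolute constants, for $v\ge0$, $\lambda\ge1$ and complex $w$,
\begin{gather}
|f(x)-A(x)|\le\epsilon x,\qquad |f(v^2)-A(v^2)|\le C\epsilon y\langle v\rangle^6,\label{a1}\\
|(L_{\tau/\lambda}f-A)(x+\tau\sqrt x\,w)|\le C\epsilon\sqrt{xy}\,e^{C\lambda(1+|w|)},\label{a2}\\
|f(x)-L_\tau f(x)|\le C\epsilon x,\qquad |(L_\tau f)''(x)|\le C\epsilon\tau^{-2}.\label{a3}
\end{gather}
\end{lem}

\begin{proof}
We have $y\le x_{k+1}\le4y$, so the first inequality follows from the definition of $\omega_2$. Let $s_i$ be the slope of the chord over $[x_i,x_{i+1}]$. For $i\ge1$, the distance at $x_i$ between $f$ and its chord over $[x_{i-1},x_{i+1}]$ is $|s_i-s_{i-1}|\tau^2(4i^2-1)/(4i)$. Hence
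$$
|s_i-s_{i-1}|\le2i\,\omega_2\big(2\tau\sqrt{\ell(x_{i+1})}\big).
$$
Let $v^2\in[x_j,x_{j+1}]$ and $m=1+|j-k|$, so that $m\le2\langle v\rangle$. For $i$ between $j$ and $k$ we have $1/m\le(i+1)/(k+1)\le m$, and thus $\ell(x_{i+1})\le m^2\ell(y)$.

Consider the polygon interpolating $f$ at the points $x_i$. Between the $k$th and $j$th intervals its slope changes at most $m$ times, each time by at most $C(k+1)m^3\epsilon$. These intervals have total length at most $2m^2(k+1)\tau^2$. At $v^2$ the polygon therefore differs from $A$ by at most $Cm^6\epsilon y$. It differs from $f$ by at most $x_{j+1}m^2\epsilon\le4m^4\epsilon y$. This proves \eqref{a1}.

Put $H=L_{\tau/\lambda}f-A=L_{\tau/\lambda}(f-A)$. Lemma \ref{lemK} gives
\begin{equation}\label{H}
|H(z)|\le C\epsilon y\exp\big(3\lambda|\sqrt z-\sqrt x|/\tau\big).
\end{equation}
If $x>\tau^2$, then \eqref{a2} and the first part of \eqref{a3} follow from \eqref{sqrt}, \eqref{a1} and \eqref{H}. If $x\le\tau^2$, then $H(0)=0$. Schwarz's lemma in the disc $|z|\le\tau^2$, and \eqref{H} outside it, give
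$$
|H(z)|\le C\epsilon|z|\exp\big(3\lambda(2+|z|^{1/2}/\tau)\big).
$$
The same two conclusions follow, since $|x+\tau\sqrt x\,w|\le\sqrt{xy}(1+|w|)$. Finally, $|\sqrt z-\sqrt x|\le\tau$ on the circle $|z-x|=\tau\sqrt y$. Cauchy's estimate and \eqref{H} give the second part of \eqref{a3}.
\end{proof}

By \eqref{a3}, $\omega_3\le C\omega_2^*$, so $\omega_3$ is bounded. The last part of the next lemma is the converse, proved by the method of \cite{BL}.

\begin{lem}\label{lemM}
For a constant $C_*$ depending only on $\alpha$,
$$
\omega_1(t)\le2\omega_2(2t),\qquad \omega_2(t)\le\sum_{j\ge0}\omega_1(C2^{-j/4}t),\qquad \omega_2^*(t)\le C_*\omega_3^*(t).
$$
\end{lem}

\begin{proof}
The first inequality follows from $\sqrt{x+h}-\sqrt{x-h}\le2h/\sqrt x$. For the others, fix $a<x<b$, put $\tau=\sqrt b-\sqrt a$, and suppose that $\tau^2\ell(b)\le t^2$.

Bisect $[a,b]$ repeatedly, keeping an interval $[c_j-h_j,c_j+h_j]$ that contains $x$. Here $h_j=2^{-j-1}(b-a)\le2^{-j}\tau\sqrt b$ and $c_j\ge2^{-j-1}b$, so
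$$
h_j^2\ell(c_j)/c_j\le2^{1-j}(j+2)t^2.
$$
At the $j$th step the value of the chord at $x$ changes by $-\frac12\Delta_{h_j}^2f(c_j)(1-|x-c_j|/h_j)$, and $1-|x-c_j|/h_j\le x/c_j$. These values converge to $f(x)$, and summing gives the second inequality.

Next let $\lambda\ge1$. For $z\in[a,b]$ we have $z\vee(\lambda\tau)^2\ge b/4$. By the definition of $\omega_3$ and by \eqref{a3},
$$
|f(z)-L_{\lambda\tau}f(z)|\le z\,\omega_3(2\lambda t),\qquad
|(L_{\lambda\tau}f)''(z)|\le C(\lambda\tau)^{-2}\omega_2^*(2\lambda t).
$$
Also $x-a\le2\sqrt x\min\{\tau,\sqrt x\}$ and $b-x\le3\tau\max\{\tau,\sqrt x\}$, so $(x-a)(b-x)\le6x\tau^2$. Comparing each of $f-L_{\lambda\tau}f$ and $L_{\lambda\tau}f$ with its own chord, we obtain
$$
\omega_2(t)\le2\omega_3(2\lambda t)+C\lambda^{-2}\omega_2^*(2\lambda t)
\le2(2\lambda)^\alpha\omega_3^*(t)+C\lambda^{\alpha-2}\omega_2^*(t).
$$
By minimality, the right side also bounds $\omega_2^*(t)$. Choose $\lambda$ with $C\lambda^{\alpha-2}\le1/2$.
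\end{proof}

For an entire function $q$ and $0<x\le1$, define the seminorm $[q]_x$ by
$$
[q]_x^2=\sum_{r=2}^d\frac{(4x/n)^r}{r!}|q^{(r)}(x)|^2,
$$
and put $[q]_0=0$. Let $Z$ have density $\pi^{-1}e^{-|z|^2}$ on the complex plane. Then $\ee e^{a|Z|}\le2e^{a^2/2}$, and the powers of $Z$ are orthogonal with $\ee|Z|^{2r}=r!$. For every affine $A$ it follows that
\begin{equation}\label{fock}
|q(x)-A(x)|^2+\frac{4x}n|q'(x)-A'|^2+[q]_x^2\le\ee\big|(q-A)(x+2\sqrt{x/n}\,Z)\big|^2 .
\end{equation}
Cauchy's estimate and $r!\le d^r$ give
\begin{equation}\label{crude}
[q]_x\le\sqrt x\,\max_{|z|\le2}|q(z)|.
\end{equation}
The functions $q=q_0$ and $q=q_\circ$ vanish at zero. By Lemma \ref{lemK} with $x=0$, they are bounded by $\exp(C\sqrt{n\ln n})=e^{o(d)}$ on $|z|\le100$. Estimating their Taylor coefficients gives
\begin{equation}\label{trunc}
\begin{aligned}
|q(z)-\bar q(z)|&\le e^{-d}|z|&&\text{for }|z|\le10,\\
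|\bar q(z)|&\le e^d|z|(1\vee|z|)^{d-1}&&\text{for all }z.
\end{aligned}
\end{equation}

The next lemma is Hoeffding's decomposition \cite{Ho} for $U_n(q)$. For a Poisson analogue, see \cite[Lemma A.1]{AdK}.

\begin{lem}\label{lemU}
Let $q$ be a real polynomial of degree at most $d$ with $q(0)=0$. Then
$$
U_n(q)=\sum_iq(p_i)+\sum_iq'(p_i)(\hat p_i-p_i)+\sum_{r=2}^dU_{n,r},
$$
where $U_{n,r}$ is the Hoeffding component of order $r$, and
$$
\sum_{r=2}^d2^r\,\ee U_{n,r}^2\le\sum_i[q]_{p_i}^2 .
$$
\end{lem}

\begin{proof}
The ratio $(N_i)_m/(n)_m$ is the average of $\prod_{k\in I}1_{\{X_k=a_i\}}$ over the sets $I$ of size $m$. Centering each indicator and expanding gives the decomposition, with
$$
U_{n,r}=\frac1{(n)_r}\sum_{|I|=r}\ \sum_iq^{(r)}(p_i)\prod_{k\in I}\big(1_{\{X_k=a_i\}}-p_i\big).
$$
Terms with different $I$ are orthogonal. The inner sum is an orthogonal projection of $\sum_iq^{(r)}(p_i)\prod_{k\in I}1_{\{X_k=a_i\}}$, so its second moment is at most $\sum_ip_i^rq^{(r)}(p_i)^2$. There are $(n)_r/r!$ sets $I$, and $(n)_r\ge(n/2)^r$.
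\end{proof}

We need a Berry-Esseen bound in which the size of the remainder enters quadratically. The treatment of large $t$ follows van Zwet \cite{vZ}.

\begin{lem}\label{lemF}
Let $W=\sum_{k=1}^n\xi(X_k)$, where $\ee\xi(X_1)=0$, $\ee W^2=1$ and $|\xi|\le B/\sqrt n$. Let $R$ be a symmetric statistic whose Hoeffding components satisfy $\sum_{r\ge0}2^r\ee R_r^2\le\Gamma\le1$. With $t_0=4\sqrt{\ln n}$ and $C$ depending only on $B$,
$$
\sup_x|\pp(W+R\le x)-\Phi(x)|\le C\big(n^{-1/2}+\Gamma\ln^2n\big)+\int_{-t_0}^{t_0}|\ee Re^{itW}|\,dt .
$$
\end{lem}

\begin{proof}
Put $t_1=\sqrt n/(2B)$ and $\phi=\ee e^{it\xi(X_1)}$. For $|t|\le t_1$,
\begin{equation}\label{phi}
|\phi|^2=\ee\cos\big(t\xi(X_1)-t\xi(X_2)\big)\le1-\frac{t^2}{2n}.
\end{equation}
For $|t|\le t_0$, Taylor's formula and the classical estimate for $\phi^n$ \cite[Chapter V]{Pe} give
$$
|\ee e^{it(W+R)}-e^{-t^2/2}|\le Cn^{-1/2}|t|^3e^{-t^2/4}+|t|\,|\ee Re^{itW}|+t^2\Gamma .
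$$

For $t_0\le|t|\le t_1$, let $m=\lceil nt_0^2/t^2\rceil$, $R''=\ee(R\mid X_{m+1},\dots,X_n)$ and $R'=R-R''$. By symmetry, $\ee R'^2\le\sum_r(rm/n)\ee R_r^2\le m\Gamma/n$. Hence
$$
|\ee e^{it(W+R)}|\le|\phi|^m+|t|\,|\ee R'e^{it(W+R'')}|+(t_0^2+1)\Gamma .
$$
To bound the middle term, condition on $X_{m+1},\dots,X_n$ and use Hoeffding's decomposition in $X_1,\dots,X_m$. The component of $\prod_{k\le m}e^{it\xi(X_k)}$ indexed by a set $I$ has squared norm $(1-|\phi|^2)^{|I|}|\phi|^{2(m-|I|)}$. The Cauchy-Schwarz inequality with weights $2^{|I|}$, together with \eqref{phi}, gives
$$
|\ee R'e^{it(W+R'')}|\le\Gamma^{1/2}\Big(\frac{1+|\phi|^2}2\Big)^{m/2}\le e^{-t_0^2/8}=n^{-2}.
$$
So $|\ee e^{it(W+R)}|\le C(n^{-1}+\Gamma\ln n)$ in this range. Esseen's smoothing inequality bounds the Kolmogorov distance by
$$
\frac1\pi\int_{-t_1}^{t_1}\frac{|\ee e^{it(W+R)}-e^{-t^2/2}|}{|t|}\,dt+\frac C{t_1},
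$$
and the lemma follows.
\end{proof}

The last two lemmas serve the proofs of necessity.

\begin{lem}\label{lemNP}
Fix $s,M>0$. Suppose that $n^{-1/2}\le\delta_n\to0$ and that $\rho_n(T_n,\mathbf Q)\le C\delta_n$ whenever $\sigma(\mathbf Q)\ge s$. Let $\sigma=\sigma(\bP)\ge2s$, and put
$$
v_i=g'(p_i)-\sum_jp_jg'(p_j),\qquad \bP_u=\{p_i(1+uv_i),i\ge1\}.
$$
Then, for $0<|u|\le M/\sqrt n$,
$$
\sgn(u)\big(\theta(\bP_u)-\theta(\bP)-u\sigma^2\big)\le C\delta_n/\sqrt n .
$$
\end{lem}

\begin{proof}
Replacing $g,T_n$ by $-g,-T_n$ if necessary, assume $u>0$. Uniform continuity of $g'$ gives $\sigma(\bP_u)\ge s$. Let $\pp$ and $\pp_u$ be the laws of the sample, and let $\mathcal L=\ln(d\pp_u/d\pp)$. Under either law, $\mathcal L/u$ is a sum of $n$ independent bounded variables with variance $\sigma^2+O(u)$. Their mean is $-u\sigma^2/2+O(u^2)$ under $\pp$ and $u\sigma^2/2+O(u^2)$ under $\pp_u$. Put $a=nu^2\sigma^2/2$ and $E_0=\{\mathcal L>a\}$. The classical Berry-Esseen theorem yields
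$$
\pp_u(E_0)=\tfrac12+O(n^{-1/2}),\qquad \pp(E_0)=\Phi(-u\sigma\sqrt n)+O(n^{-1/2}).
$$
Let $E=\{T_n>\theta(\bP_u)\}$. Since $(1_E-1_{E_0})(1-e^{\mathcal L-a})\ge0$,
$$
\pp(E)-\pp(E_0)\ge e^{-a}\big(\pp_u(E)-\pp_u(E_0)\big)\ge-C\delta_n .
$$
Therefore $\Phi\big(-\sqrt n(\theta(\bP_u)-\theta(\bP))/\sigma\big)\ge\Phi(-u\sigma\sqrt n)-C\delta_n$. The claim follows because $u\sigma\sqrt n$ is bounded.
\end{proof}

\begin{lem}\label{lemMix}
Fix the probabilities of finitely many letters, with total $1-p_*<1$. Let $x,\tau>0$, with $y=x\vee\tau^2$ sufficiently small. There are nonnegative random variables $Y^+,Y^-$ and an integer $k\asymp1/x$ with the following properties. For either sign, let $Y,Y_1,\dots,Y_k$ be independent copies of $Y^\pm$, and let $S=\sum_iY_i$.
\begin{enumerate}[$(1)$]
\item The mean $\bar S=\ee S$ does not depend on the sign and lies in $[p_*/8,p_*/4]$. Moreover, $\Var S\le C\tau^2$.
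\item We have $k|\ee f(Y^+)-\ee f(Y^-)|\ge c|f(x)-L_\tau f(x)|/x$. With $A,\epsilon$ as in Lemma \ref{lemA}, we have $k\,\ee(f(Y)-A(Y))^2\le C\epsilon^2y$.
\item Let $\bP^Y$ consist of the fixed letters, $k$ new letters of probabilities $Y_i$, and dust. If $|S-\bar S|>\bar S/2$, replace all $Y_i$ by zero in this definition. Given the $Y_i$, observe a sample of size $n$ from $\bP^Y$ and an independent variable $G\sim N(S,1/n)$. If $m\ge2$ is an integer and $mn\tau^2\le c_0$, then the unconditional laws of the observations for the two signs are within
$$
C\big(n^{-1/2}+e^{-m}/y\big)
$$
in total variation.
\end{enumerate}
Here $c_0\in(0,1)$ is absolute, and the other constants depend only on $p_*$.
\end{lem}

\begin{proof}
Put $u=\sqrt x$ and $a=K(u/\tau)/K(0)$. By \eqref{L},
$$
F(x)-L_\tau F(x)=F(x)-aF(0)-\int_0^\infty F(v^2)w(v)\,dv=:\int F\,d\nu,
$$
where $w(v)=K_\tau(v-u)+K_\tau(v+u)-2aK_\tau(v)$. For every $N$,
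$$
|a|\le C_N\langle0\rangle^{-N},\qquad |w(v)|\le C_N\,(x/y)\,\tau^{-1}\langle v\rangle^{-N}.
$$
For $u\ge\tau$ this follows from \eqref{K}. For $u<\tau$, use also the bound on $K''$ and $1-a=O(u^2/\tau^2)$.

The signed measure $\nu$ annihilates affine functions and has a unit atom at $x$. Its positive and negative parts thus have the same mass, which lies between $1$ and $C$. Normalize them to obtain the laws of $Y^+$ and $Y^-$. Then $\ee Y^+=\ee Y^-\ge cx$, and
$$
\ee\langle\sqrt Y\rangle^N\le C_N,\qquad \ee\big[\langle\sqrt Y\rangle^N;\ Y\notin\{0,x\}\big]\le C_N\,x/y .
$$
Since $Y\vee x\le y\langle\sqrt Y\rangle^2$, we get $\ee[(Y\vee x)\langle\sqrt Y\rangle^2]\le Cx$. Hence $\ee Y\le Cx$ and $\ee(Y-x)^2\le Cx\tau^2$. Taking $k=\lfloor p_*/(4\ee Y)\rfloor$ proves (1) and the first part of (2). The second part follows from the same moment bounds and \eqref{a1}, because $f(0)=A(0)$ when $x\le\tau^2$.

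To prove (3), first consider a count that is Poisson with mean $4nY$ given $Y$. For a set $E$ of nonnegative integers, let
$$
H(\zeta)=\sum_{j\in E}e^{-4n\zeta^2}\frac{(4n\zeta^2)^j}{j!},\qquad\text{so that}\qquad |H(\zeta)|\le e^{8n(\im\zeta)^2}.
$$
Write $\|\cdot\|$ for the supremum norm on $\rr$. Cauchy's estimate with radius $\sqrt{m/n}$ gives $\|H^{(m)}\|\le(e^8\sqrt{mn})^m$. Put $Q=H-K_\tau*H$. Since $K_{2\tau}*K_\tau=K_{2\tau}$, we have $Q^{(j)}=Q^{(j)}-K_{2\tau}*Q^{(j)}$. So $\|Q^{(j)}\|\le C\tau\|Q^{(j+1)}\|$ for all $j$, with an absolute constant. Iterating, for $c_0$ small enough,
$$
\|Q\|+\tau^2\|Q''\|\le C(C\tau\sqrt{mn})^m\le Ce^{-m}.
$$
As $Q$ is even, the two probabilities of $E$ differ by at most
$$
|Q(u)-aQ(0)|\le Ce^{-m}x/y .
$$
The two laws of the vector of $k$ such counts are therefore within $Ce^{-m}/y$.

It remains to simulate the observations from this vector by a rule that does not depend on the sign. The event $|S-\bar S|>\bar S/2$ has probability at most $C/n$, and we work on its complement. We use a standard form of the local limit theorem \cite[Chapter VII]{Pe}: a Poisson variable with mean $\lambda$, plus an independent uniform variable on $(-1/2,1/2)$, is within $C\lambda^{-1/2}$ of $N(\lambda,\lambda)$ in total variation.

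Thin the counts into three conditionally independent families with means $2nY_i$, $nY_i$ and $nY_i$. With error $C(n^{-1/2}+|S-\bar S|)$, the totals of the last two families yield two independent $N(S,\bar S/n)$ variables. Since $\bar S\le p_*/4$, adding independent normal noise turns them into
$$
G\sim N(S,1/n)\qquad\text{and}\qquad G'\sim N\big(S,(p_*-\bar S)/(2n)\big).
$$
With an error of the same order, rounding $2n(p_*-G')$ to the nearest nonnegative integer gives a Poisson variable with mean $2n(p_*-S)$. Distribute that many observations uniformly over the dust letters. Use the first family for the $k$ new letters, and generate Poisson counts for the fixed letters. In random order, these observations form a sample from $\bP^Y$ of Poisson size with mean $2n$. Keep the first $n$, which is possible except with probability $e^{-cn}$. Since $\ee|S-\bar S|\le C\tau\le Cn^{-1/2}$, this proves (3).
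\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{thmBE}}]
Take $\ell=1$ and $\alpha=3/2+\gamma$. Put
\begin{gather*}
\delta_n=n^{-\gamma}(\ln n)^\kappa,\qquad \epsilon_n=\psi(n^{-1/2})\asymp\delta_n/\sqrt n,\\
\psi_1(t)=\psi(t)\Lambda(t)^{\gamma+1/2}\asymp\psi\big(t\sqrt{\Lambda(t)}\big).
\end{gather*}
Both $\psi$ and $\psi_1$ satisfy
\begin{equation}\label{growth}
c\lambda^{1+\gamma}\psi(t)\le\psi(\lambda t)\le C\lambda^\alpha\psi(t)\qquad(\lambda\ge1,\ t>0).
\end{equation}

\emph{Step 1: the cutoff.} Let $1/2\le b<1$, and let $f=g\chi$ with $\chi$ as in Section 3. If $g$ satisfies \eqref{A} on every $[0,b']$ with $b'<1$, then $f$ satisfies \eqref{A} for all $0<h\le x$. Indeed, only the case $x+h>b$ with $\Delta_h^2f(x)\ne0$ needs checking, and then $x>1/4$. For small $h$ we have $\Delta_h^2f(x)=\chi(x)\Delta_h^2g(x)+O(h^2)$. For other $h$, the ratio $h/x\ge h/(1+h)$ is bounded below, and the Lipschitz bound suffices.

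Inequality \eqref{A} for $f$ implies
\begin{equation}\label{tan}
|f(z)-A_x(z)|\le Cx\,\psi(|z-x|/x)\qquad(x>0,\ z\ge0),
\end{equation}
with $\psi(0)=0$. For $|z-x|>x/2$ this is the Lipschitz bound. For $|h|\le x/2$, the difference quotients of $f$ at $x$ with steps $h$ and $h/2$ differ by $\Delta_{|h|/2}^2f(x+h/2)/h$. Summing over the steps $2^{-j}h$ and using \eqref{growth} gives \eqref{tan}.

For $h\le x\le1$ we have $h\le h/\sqrt x\le\sqrt h$, so $\Lambda(h)\asymp\Lambda(h/\sqrt x)$. Thus \eqref{B} is equivalent to $|\Delta_h^2g(x)|\le Cx\psi_1(h/\sqrt x)$. By the same cutoff argument, \eqref{B} on every $[0,b']$ implies $\omega_1\le C\psi_1$. Conversely, $\omega_1\le C\psi_1$ implies \eqref{B} on $[0,b]$.

\emph{Step 2: sufficiency.} Assume (2), fix $s$, and use the notation of \eqref{T1}. Step 1, Lemma \ref{lemM} and \eqref{growth} give $\omega_2^*(\tau)\le C\psi_1(\tau)\le C\epsilon_n$. Let $0<x\le1$. We have $\ee V=1$, $\ee(V-1)^4\le Cn^{-2}$, $\pp(V>2)\le e^{-cn}$ and $\ee V^{4d}=e^{o(n)}$. In particular,
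\begin{equation}\label{tail}
\ee\big[(2eV)^{2d};\ V>2\big]\le e^{-cn}.
\end{equation}

We first compare $q_*$ with the tangent $A_x$. On the event $V\le2$, \eqref{a3}, \eqref{trunc} and \eqref{tan} give
$$
|(\bar q_0-A_x)(xV)|\le C\epsilon_nx\big(1+n(V-1)^2\big).
$$
On $V>2$ the left side is at most $Cx(eV)^d$. By \eqref{tail}, its $L^2$ norm is at most $C\epsilon_nx$. For a polynomial $F$, complex $w$ and $v=w\sqrt n/(4B)$, one checks on monomials that
$$
\ee F(xe^wV)=\ee\big[F(xV)e^{vG-v^2/2}\big].
$$
The last factor has $L^2$ norm $e^{|v|^2/2}$. Taking $F=\bar q_0-A_x$ and using $\ee V=1$, we obtain
\begin{equation}\label{key}
|(q_*-A_x)(xe^w)|\le C\epsilon_nx\exp\Big(\frac{n|w|^2}{32B^2}\Big).
\end{equation}
The case $w=0$ and Cauchy's estimate on $|w|=n^{-1/2}$ give
\begin{equation}\label{low}
|q_*(x)-f(x)|\le C\epsilon_nx,\qquad |q_*'(x)-f'(x)|\le C\delta_n .
\end{equation}

We next bound $[q_*]_x\le\ee[\bar q_0(V\,\cdot)]_x$. For a fixed $V\le2$, apply \eqref{fock}, and then \eqref{a2} at the point $Vx$ with $\lambda=1$ and $w=2\sqrt{V\eta\ln n}\,Z$. This gives
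$$
[q_0(V\,\cdot)]_x^2\le C\epsilon_n^2\,x\,n^{C_1\eta},
$$
where $C_1$ is absolute. Fix $\eta=\gamma/(2C_1)$. By \eqref{crude} and \eqref{trunc}, replacing $q_0$ by $\bar q_0$ changes the seminorm by at most $4e^{-d}\sqrt x$. For $V>2$, the same two bounds give $[\bar q_0(V\,\cdot)]_x\le\sqrt x(2eV)^d$. With \eqref{tail} we conclude that
\begin{equation}\label{high}
[q_*]_x^2\le C\epsilon_n^2\,x\,n^{\gamma/2}.
\end{equation}

Now let $\sigma=\sigma(\bP)\ge s$, so that $f=g$ on an interval containing all $p_i$. With $v_i$ as in Lemma \ref{lemNP}, put
$$
\xi(a_i)=\frac{v_i}{\sigma\sqrt n},\qquad W=\sum_k\xi(X_k),\qquad
R=\frac{\sqrt n}\sigma\Big(T_n^*-\sum_iA_{p_i}(\hat p_i)\Big).
$$
Then $\sqrt n(T_n^*-\theta(\bP))/\sigma=W+R$. By Lemma \ref{lemU}, \eqref{low} and \eqref{high}, Lemma \ref{lemF} applies with $\Gamma=C\delta_n^2n^{\gamma/2}$. Note that $\Gamma\ln^2n=o(\delta_n)$.

It remains to bound the integral in that lemma. For $|t|\le t_0$, put $w_j=it\xi(a_j)-\ln\phi$. Since $|\phi-1|\le t^2/(2n)$, we have $|w_j|\le2B|t|/\sqrt n$. By independence,
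$$
\ee\Big[\frac{(N_j)_r}{(n)_r}e^{itW}\Big]=\phi^n(p_je^{w_j})^r\qquad(0\le r\le d).
$$
Hence \eqref{phi} and \eqref{key} give
$$
|\ee Re^{itW}|=\frac{\sqrt n}\sigma|\phi|^n\Big|\sum_j(q_*-A_{p_j})(p_je^{w_j})\Big|\le C\delta_ne^{-t^2/4+t^2/8}.
$$
Lemma \ref{lemF} now yields $\rho_n(T_n^*,\bP)\le C\delta_n$, which is (1).

\emph{Step 3: necessity of \eqref{A}.} Assume (1) and fix $b\in[1/2,1)$. By \eqref{G}, after changing the sign of $g$ if necessary, there is $z_0\in(0,(1-b)/2)$ with $g'(z_0)>0$. Let $z$ minimize $g'(v)+M|v-z_0|$ over $v\in[0,1]$. For large $M$, the point $z$ is close to $z_0$. So $0<z<(1-b)/2$, $g'(z)>0$, and
\begin{equation}\label{touch}
g'(v)\ge g'(z)-M|v-z|\qquad(0\le v\le1).
\end{equation}
Put $c_1=zg'(z)/4$.

Let $I=[x_0-h,x_0+h]\subset[0,b]$. Since $g$ is Lipschitz, we may assume that $n=\lfloor(x_0/h)^2\rfloor$ is large. Then $g'$ oscillates by less than $c_1/2$ on $I$. With $k=\lfloor b/(x_0+h)\rfloor$, we have $1/8\le kx\le b$ for all $x\in I$. For $x\in I$, define a distribution $\bP$ and a sign $\varsigma$ as follows.
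\begin{itemize}
\item If $|g'(x_0)|\ge c_1$, take $k$ letters of probability $x$, and dust. Put $\varsigma=\sgn g'(x_0)$.
\item If $|g'(x_0)|<c_1$, take $k$ letters of probability $x$, one letter of probability $z$, and dust. Put $\varsigma=-1$.
\end{itemize}
Let $v_x$ and $v_z$ be the values of $v_i$ at these letters. Up to $O(n^{-2})$, we have $v_x=(1-kx)g'(x)$ in the first case, and
$$
v_x=(1-kx)g'(x)-4c_1,\qquad v_z=(1-z)g'(z)-kxg'(x)
$$
in the second. Thus $\varsigma v_x\ge c$ in both cases, and $v_z>0$ in the second. In particular $\sigma^2(\bP)\ge kxv_x^2\ge c$, with a constant depending only on $g$ and $b$.

Choose $x$ to minimize $\varsigma g'$ on $I$. For $x'\in I\setminus\{x\}$, put $u=(x'-x)/(xv_x)$. Then $|u|\le C/\sqrt n$, and $\bP_u$ gives probability $x'$ to each of the $k$ letters. Since $\sum_ig'(p_i)\,up_iv_i=u\sigma^2(\bP)$, Lemma \ref{lemNP} gives
$$
\sgn(u)\sum_i\int_{p_i}^{p_i(1+uv_i)}\big(g'(v)-g'(p_i)\big)\,dv\le C\epsilon_n .
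$$
The dust contributes $O(n^{-2})$ to the left side. The letter of probability $z$, if present, contributes at least $-C/n$, by \eqref{touch} and $v_z>0$. By the choice of $x$, each of the $k$ letters contributes exactly $|g(x')-g(x)-g'(x)(x'-x)|$. So $g$ is within $C\epsilon_n/k$ of an affine function on $I$. Therefore
$$
|\Delta_h^2g(x_0)|\le Cx_0\epsilon_n\le Cx_0\psi(h/x_0).
$$

\emph{Step 4: necessity of \eqref{B}.} Let $f=g\chi$ be as in Step 1. By Step 3, \eqref{tan} holds. Apply Lemma \ref{lemMix} with one fixed letter of probability $z$, where $g'(z)\ne0$, and with
$$
m=\lceil4\Lambda(\tau)\rceil,\qquad n=\lfloor c_0/(m\tau^2)\rfloor .
$$
Then $\epsilon_n\asymp\psi_1(\tau)$. The total variation distance is at most $Cn^{-1/2}$, because $e^{-m}/y\le\tau^2$. The dust has mass at least $p_*/2$, so $\sigma(\bP^Y)\ge s$ for a fixed $s>0$. Choose $T_n$ with $\rho_n(T_n,\bP)\le C\delta_n$ whenever $\sigma(\bP)\ge s$.

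Let $A$ be the chord in Lemma \ref{lemA}, and put $\theta^\pm=g(z)+k\,\ee f(Y^\pm)$. Let $Q$ be the centered version of $\sum_i(f-A)(Y_i)$. Outside an event of probability $C/n$, we have $|S-\bar S|\le\bar S/2$. Then all $Y_i\le1/2$, and
$$
\theta(\bP^Y)=\theta^\pm+A'(S-\bar S)+Q+O(n^{-2}).
$$
Let $r$ be the larger of the two values of $\ee|Q|$. Lemma \ref{lemMix} gives $r\le C\sqrt y\,\omega_2^*(\tau)$. Since $f-A$ is Lipschitz, it also gives $r\le C\tau$, so $\sqrt n\,r\to0$ as $y\to0$.

The extra observation $G$ removes the term in $S-\bar S$. Put $T'=T_n-A'(G-\bar S)$. Given the $Y_i$, outside the exceptional event, $T'$ is within Kolmogorov distance $C\delta_n$ of a normal law with mean $\theta^\pm+Q+O(n^{-2})$ and variance between $s^2/n$ and $C/n$. Suppose that $\theta^+\ge\theta^-$, the other case being symmetric. Under the two mixtures $\pp^\pm$,
\begin{align*}
\pp^+(T'\le\theta^+)&\le\tfrac12+C(\delta_n+\sqrt n\,r),\\
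\pp^-(T'\le\theta^+)&\ge\Phi\big(c\sqrt n(\theta^+-\theta^-)\big)-C(\delta_n+\sqrt n\,r).
\end{align*}
The left sides differ by at most $Cn^{-1/2}$, so $|\theta^+-\theta^-|\le C(\epsilon_n+r)$. By Lemma \ref{lemMix}(2), there is a small $y_1>0$ such that, for $y\le y_1$,
\begin{equation}\label{absorb}
\frac{|f(x)-L_\tau f(x)|}x\le C\psi_1(\tau)+\frac{\omega_2^*(\tau)}{2C_*}.
\end{equation}

With a larger $C$, this also holds for $y>y_1$. If $\tau^2>y_1$, the left side is bounded and $\psi_1(\tau)\ge c$. If $\tau^2\le y_1<x$, then \eqref{tan} gives $|f(v^2)-A_x(v^2)|\le Cx\psi(\tau)\langle v\rangle^4$, and Lemma \ref{lemK} applies. From \eqref{absorb} and \eqref{growth} we get
$$
\omega_3^*\le C\psi_1+\omega_2^*/(2C_*).
$$
Lemma \ref{lemM} now gives $\omega_2^*\le C\psi_1$, and then $\omega_1\le C\psi_1$. By Step 1, \eqref{B} holds on $[0,b]$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{cor}}]
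Take $\gamma=\beta-1/2$ and $\kappa=-\beta$, so that $\psi_1(t)=t^{2\beta}$. We have $|\Delta_h^2g(x)|\le Ch^{1+\beta}$. For $h\le x\le1$,
$$
h^{1+\beta}\le x(h/x)^{1+\beta}\le Cx\psi(h/x),\qquad h^{1+\beta}\le x(h^2/x)^\beta=x\psi_1(h/\sqrt x).
$$
These are \eqref{A} and \eqref{B}. For $g(x)=x^{1+\beta}$ we have $\Delta_x^2g(x)=(2^{1+\beta}-2)x^{1+\beta}$, so \eqref{B} fails at $h=x\to0$ for every $\kappa<-\beta$. This excludes a smaller power of $\ln n$, and hence also a smaller power of $n$.
\end{proof}

\begin{proof}[{\bf Proof of Theorems \ref{thmArr} and \ref{thmFix}}]
Take $\ell=\Lambda$ and $\alpha=3/2$, and let $f$ be the extension used in \eqref{T2}. Uniformly in $x$, we have $\Delta_h^2f(x)=o(h)$ as $h\to0$. Also $h\sqrt{\Lambda(x)/x}\le\sqrt{x\Lambda(x)}$ for $h\le x$. Hence $\Omega$ is bounded near zero if and only if $\omega_1(t)=O(t)$, and $\Omega(x)\to0$ if and only if $\omega_1(t)=o(t)$. By Lemma \ref{lemM} and \eqref{a3}, we may replace $\omega_1$ by $\omega_2^*$ or by $\omega_3$ in both statements.

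With $u=\sqrt x$, we have
$$
f(v^2)-A_x(v^2)=\tilde f(v)-\tilde f(u)-\tilde f'(u)(v-u)-f'(x)(v-u)^2 .
$$
Since $\tilde f'$ is bounded and uniformly continuous, this is at most $\delta|v-u|+C_\delta(v-u)^2$ in absolute value, for every $\delta>0$. So, uniformly in $x,v\ge0$,
\begin{equation}\label{small}
|f(v^2)-A_x(v^2)|\le o(\tau)\langle v\rangle^2\qquad(\tau\to0).
\end{equation}

\emph{Step 1: bounds for $q_\circ$.} Let $\epsilon=\omega_2^*(n^{-1/2})$, $0<x\le1$ and $y=x\vee n^{-1}$. Since $\Lambda(x\vee\tau_j^2)\le\Lambda(y)+2j$, \eqref{a3} gives
$$
|f(x)-L_{\tau_j}f(x)|\le C\epsilon x\big(1+4^{-j}\Lambda(y)\big).
$$
The weights $\chi_j(x)-\chi_{j+1}(x)$ are nonnegative and sum to $1$. If $m_{j+1}>y^{-1/2}$, which includes $j=J$, then $4^{-j}\Lambda(y)\le1+8B_0$. Otherwise the $j$th weight is at most $m_{j+1}x\le\sqrt y$, and $\sum_j4^{-j}\sqrt y\,\Lambda(y)\le C$. Therefore
\begin{equation}\label{bias}
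|q_\circ(x)-f(x)|\le C\epsilon x .
\end{equation}

Let $A$ be the chord of Lemma \ref{lemA} for $\tau=n^{-1/2}$, and put $H_j=L_{\tau_j}f-A$. Then
\begin{equation}\label{abel}
q_\circ-A=H_0+\sum_{j=1}^J\chi_j(H_j-H_{j-1}).
\end{equation}
At $z=x+2\sqrt{x/n}\,Z$ we have $|\chi_j(z)|\le e^{1-m_jy+2|Z|}$ for $1\le j\le J$, because $m_j\le\sqrt n$. By \eqref{a2},
$$
|H_j(z)|\le C\epsilon\Lambda(y)\sqrt{xy}\,e^{C2^j(1+|Z|)}.
$$
For $j\ge1$, the $L^2$ norm of the $j$th term of \eqref{abel} at $z$ is thus at most
$$
C\epsilon\sqrt x\,y^{1/4}e^{-m_jy}e^{C_24^j}\le C\epsilon\sqrt x\,m_j^{-1/4}e^{C_24^j},
$$
where $C_2$ is absolute. The choice $B_0=4C_2+4$ makes these bounds summable. The term $H_0(z)$ has norm at most $C\epsilon\sqrt x$. Moreover, $A'-f'(x)\to0$ uniformly in $x$. Hence \eqref{fock} gives
\begin{equation}\label{var}
|q_\circ'(x)-f'(x)|\le C\sqrt n\,\epsilon+o(1),\qquad [q_\circ]_x^2\le C\epsilon^2x .
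\end{equation}

\emph{Step 2: sufficiency.} Put $R=T_n^\circ-\theta(\bP)-\sum_ig'(p_i)(\hat p_i-p_i)$. By Lemma \ref{lemU}, \eqref{crude} and \eqref{trunc}, uniformly in $\bP$,
\begin{equation}\label{rem}
\begin{aligned}
n\,\ee R^2\le{}&2\Big(\sum_i\sqrt n\,|q_\circ(p_i)-f(p_i)|\Big)^2+2\sum_ip_i\big(q_\circ'(p_i)-f'(p_i)\big)^2\\
&+2\sum_in[q_\circ]_{p_i}^2+o(1).
\end{aligned}
\end{equation}
If $\Omega(x)\to0$, then $\sqrt n\,\epsilon\to0$, and \eqref{bias} and \eqref{var} show that $n\ee R^2\to0$ uniformly in $\bP$. The linear term is an average of bounded independent variables with variance $\sigma^2(\bP)$. This proves sufficiency in Theorem \ref{thmArr}.

If $\Omega$ is only bounded near zero, then $\sqrt n\,\epsilon\le C$, and the $i$th term of each sum in \eqref{rem} is at most $Cp_i$. Fix $x>0$ and use \eqref{abel} with $A_x$ in place of $A$. By \eqref{small} and Lemma \ref{lemK}, $|H_j(z)|\le o(n^{-1/2})e^{6\cdot2^j|Z|}$, uniformly in $j$. Since $\sum_je^{-m_jx+C4^j}<\infty$, we get $n\,\ee|(q_\circ-A_x)(z)|^2\to0$. By \eqref{fock}, each term of the three sums tends to zero when $\bP$ is fixed. Dominated convergence gives $n\ee R^2\to0$. So (3) implies (2) in Theorem \ref{thmFix}, and (2) clearly implies (1).

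\emph{Step 3: necessity for arrays.} For $x,\tau>0$, put $y=x\vee\tau^2$ and
$$
E(x,\tau)=\frac{|f(x)-L_\tau f(x)|}{x\,\tau\sqrt{\Lambda(y)}}.
$$
By \eqref{small} and Lemma \ref{lemK}, $E(x,\tau)\to0$ as $\tau\to0$, uniformly for $x$ bounded away from zero. Consequently $\omega_3(t)=O(t)$ if $E$ stays bounded as $y\to0$, and $\omega_3(t)=o(t)$ if $E\to0$ as $y\to0$.

Apply Lemma \ref{lemMix} with $m=\lceil2\Lambda(y)\rceil$ and $n=\lfloor c_0/(m\tau^2)\rfloor$. As $y\to0$, we have $n\to\infty$ and $\sqrt n\,\tau\to0$, and the total variation distance tends to zero. Let $\theta^\pm$ be $k\,\ee f(Y^\pm)$ plus the contribution of the fixed letters to $\theta$. Since $f$ is Lipschitz, $\Var\sum_if(Y_i)\le C\tau^2$. Thus
\begin{equation}\label{sep}
\sqrt n\big(\theta(\bP^Y)-\theta^\pm\big)\to0\ \text{ in probability},\qquad E(x,\tau)\le C\sqrt n\,|\theta^+-\theta^-|.
\end{equation}

Suppose that $D_n(s)\to0$ for every $s$. Fix one letter of probability $z<1$ with $g'(z)\ne0$, so that $s\le\sigma(\bP^Y)\le C$ for some $s>0$. Choose $T_n$ with $\rho_n(T_n,\bP)\to0$ uniformly over $\sigma(\bP)\ge s$. Suppose that $\sqrt n|\theta^+-\theta^-|\ge\delta>0$ along a sequence with $y\to0$. Then the event $\{T_n\le(\theta^++\theta^-)/2\}$ has probability at least $\Phi(c\delta)-o(1)$ under one mixture and at most $\Phi(-c\delta)+o(1)$ under the other. This contradicts the total variation bound. Hence $E\to0$, which completes the proof of Theorem \ref{thmArr}.

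\emph{Step 4: necessity for fixed distributions.} Assume (1) of Theorem \ref{thmFix}. The distributions form a complete metric space under the $\ell^1$ distance, and $\theta$ is continuous on it. The sets
$$
\mathcal F_M=\Big\{\bP:\ \sup_n\pp\big(\sqrt n\,|T_n-\theta(\bP)|>M\big)\le\tfrac14\Big\},\qquad M=1,2,\dots,
$$
cover this space. They are closed, by Fatou's lemma applied to the sum over all samples. By Baire's theorem, some $\mathcal F_M$ contains a ball, which we may center at a finitely supported $\bP_0$.

Use $(1-p_*)\bP_0$ for the fixed letters in Step 3, with $p_*$ so small that every $\bP^Y$ lies in this ball. By \eqref{sep}, each of the events $\{\sqrt n|T_n-\theta^\pm|\le M+1\}$ has probability at least $3/4-o(1)$ under its own mixture. Since the total variation distance tends to zero, the two events intersect for small $y$. Hence $\sqrt n|\theta^+-\theta^-|\le2M+2$, and $E$ stays bounded. So $\omega_3(t)=O(t)$, which gives (3).
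\end{proof}

\begin{thebibliography}{99}
\bibitem{AdK} A. Adibi and P. Krysta, Optimal R\'enyi and logarithmic additive functional entropy estimation, arXiv:2610.28999.
\bibitem{AK} A. Antos and I. Kontoyiannis, Convergence properties of functional estimates for discrete distributions, Random Structures Algorithms 19 (2001), 163--193.
\bibitem{Ba} R. R. Bahadur, On Fisher's bound for asymptotic variances, Ann. Math. Statist. 35 (1964), 1545--1552.
\bibitem{BL} H. Berens and G. G. Lorentz, Inverse theorems for Bernstein polynomials, Indiana Univ. Math. J. 21 (1972), 693--708.
\bibitem{CL} T. T. Cai and M. G. Low, Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional, Ann. Statist. 39 (2011), 1012--1041.
\bibitem{CK} W. Chang and A. K. Kuchibhotla, Sharp debiasing for smooth functional estimation in Banach spaces, arXiv:2604.01470.
\bibitem{FS} K. Fukuchi and J. Sakuma, Minimax optimal additive functional estimation with discrete distribution, arXiv:1812.00001.
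\bibitem{GZ} M. Grabchak and Z. Zhang, Asymptotic normality for plug-in estimators of diversity indices on countable alphabets, J. Nonparametr. Stat. 30 (2018), 774--795.
\bibitem{HO} Y. Hao and A. Orlitsky, Unified sample-optimal property estimation in near-linear time, arXiv:1911.03105.
\bibitem{Ho} W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948), 293--325.
\bibitem{J15} J. Jiao, K. Venkat, Y. Han and T. Weissman, Minimax estimation of functionals of discrete distributions, IEEE Trans. Inform. Theory 61 (2015), 2835--2885.
\bibitem{J17} J. Jiao, K. Venkat, Y. Han and T. Weissman, Maximum likelihood estimation of functionals of discrete distributions, IEEE Trans. Inform. Theory 63 (2017), 6774--6798.
\bibitem{LNS} O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, Probab. Theory Related Fields 113 (1999), 221--253.
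\bibitem{PT} G. P. Patil and C. Taillie, Diversity as a concept and its measurement, J. Amer. Statist. Assoc. 77 (1982), 548--561.
\bibitem{Pe} V. V. Petrov, Sums of Independent Random Variables, Springer, 1975.
\bibitem{Pf} J. Pfanzagl, On the asymptotic efficiency of median unbiased estimates, Ann. Math. Statist. 41 (1970), 1500--1509.
\bibitem{PW} Y. Polyanskiy and Y. Wu, Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens, arXiv:1902.05616.
\bibitem{VV} G. Valiant and P. Valiant, The power of linear estimators, Proc. 52nd IEEE FOCS (2011), 403--412.
\bibitem{vZ} W. R. van Zwet, A Berry-Esseen bound for symmetric statistics, Z. Wahrsch. Verw. Gebiete 66 (1984), 425--440.
\bibitem{WY} Y. Wu and P. Yang, Minimax rates of entropy estimation on large alphabets via best polynomial approximation, IEEE Trans. Inform. Theory 62 (2016), 3702--3720.
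\bibitem{YM} Z. Yu and Y. Miao, Berry-Esseen bounds for estimators of entropy and diversity indices on countable alphabets, arXiv:2604.11489.
\end{thebibliography}

\end{document}
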